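# Amortized Black-box Certification: Sharing Queries Saves Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the query complexity of certifying the robust loss of a black-box classifier with convex decision regions. The certifiers of Ashtiani, Pathak and Urner (2020) query a separate witness set around each sample point. We show how far this can be improved by sharing queries between points. For $k$ convex regions in $\mathbb R^d$, Euclidean perturbations with tolerance $\gamma$, accuracy $\epsilon$ and confidence $1-\delta$, the optimal budget is
$$\Theta_d\!\left(\min\{k,n\}\,\gamma^{-(d-1)/2}+n\,\gamma^{-(d-2)/2}\right),\qquad n\asymp \epsilon^{-2}\log(1/\delta).$$
The lower bound holds for adaptive randomized certifiers that know the data distribution. For a polytope of perturbations and fixed $k$, the optimal cost per sample point as $\epsilon\to0$ is, up to an absolute constant, the largest number of vertices of a projection of the polytope onto a hyperplane. This can be exponentially smaller than the number of vertices. A similar characterization holds for tolerant certification under every norm.

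## 1 Introduction

We study how many label queries are needed to estimate the adversarially robust loss of a classifier that is available only as an oracle. Ashtiani, Pathak and Urner (2020), cited below as APU, introduced this problem as *black-box certification*.

Their certifiers draw about $1/\epsilon^2$ examples and query a *witness set* around each one. For halfplanes and Euclidean perturbations, the witness set consists of the vertices of a polygon between the circles of radius $1$ and $1+\gamma$. This gives $O(1/(\sqrt\gamma\,\epsilon^2))$ queries (APU, Observation 20). The argument uses only convexity of the decision regions, and in $\mathbb R^d$ it gives $O_d(\gamma^{-(d-1)/2}/\epsilon^2)$.

This bound is the cost of one point times the number of points. Such a product is natural when the points pose unrelated problems. Here they all concern the same classifier, so a query near one point may help to certify others, even distant ones.

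We show that sharing helps, and that its benefit has a geometric description. After an initial cost for each decision region, a sample point costs as much as certifying the hardest *shadow* of the perturbation set, that is, its hardest projection to dimension $d-1$. No certifier can save more. In the plane, with a bounded number of regions, the product $\gamma^{-1/2}\cdot\epsilon^{-2}$ becomes the sum $\gamma^{-1/2}+\epsilon^{-2}$. In every higher dimension a product term remains.

### 1.1 Related work

APU studied both learning and certification. On the learning side, Montasser (2026) and Hanneke and Shaeiri (2026) have since obtained robust sample complexity linear in the VC-dimension. These results do not bound the queries needed to evaluate a given classifier. For convex decision regions, we know of no earlier improvement on the witness-set bound, and no lower bound that combines accuracy and tolerance.

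The problem for a *single* point is older. Following Lowd and Meek (2005), Nelson et al. (2012) studied evasion of classifiers with a convex class. They query the vertices of the $\ell_1$ ball and prove exponential lower bounds for $\ell_2$. Hiding a cap of a convex body is a standard device in such oracle lower bounds (see also Brieden et al., 2001). Our construction hides arbitrarily many independent caps in one convex set.

Estimating the mean of many independent query problems is a composition question of the kind studied by Ben-David et al. (2020). We prove the elementary case that we need. Har-Peled, Jones and Rahul (2021) share queries when classifying many points with respect to a convex body, using a separation oracle and no perturbations.

We use two familiar ideas from geometry. The vertices of a Minkowski sum correspond to intersecting normal cones (Gritzmann and Sturmfels, 1993). Finding a polytope nested between two bodies is a hitting-set problem (Clarkson, 1993; Brönnimann and Goodrich, 1995).

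### 1.2 Outline and summary of contributions

**Setup.** Section 2 defines the model and the shadow number.

**Limits of sharing.** Section 3 shows that a single convex region can force the certifier to solve a separate $(d-1)$-dimensional problem for each sample point (Thm. 7).

**An optimal certifier.** Section 4 gives an algorithm that is deterministic once the sample is drawn. For Euclidean balls in fixed dimension, it is optimal simultaneously in $k,\gamma,\epsilon$ and $\delta$, with no logarithmic gap (Thm. 10). Non-adaptive certifiers cannot achieve this bound (Obs. 11).

**Other perturbation sets.** The shadow number determines the cost per point for polytopes (Thm. 12). It does so for all norms up to a logarithm and factors of $d$ (Thm. 13).

Two proofs are deferred to the appendices.

## 2 Setup and Definitions

Let $d\ge2$, and let $U\subseteq V\subset\mathbb R^d$ be compact convex sets with $0$ in the interior of $U$. Data come from a distribution $P$ on $\mathbb R^d\times\{1,\dots,k\}$. A *hypothesis* is a Borel function $h:\mathbb R^d\to\{0,1,\dots,k\}$, where the output $0$ means "reject". Its robust loss is
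$$\ell^U(h,x,y)=\mathbb 1[\exists z\in x+U:\ h(z)\ne y].$$
We write $\mathcal L^U_P(h)$ for the expectation of this loss, and use the same notation for $V$. The support function of a compact set $T$ is $\varphi_T(u)=\max_{v\in T}\langle u,v\rangle$. Asymptotic notation hides only absolute constants unless it has a subscript.

**Definition 1 (Convex classifiers).** The class $\mathcal H_k$ consists of the hypotheses for which $h^{-1}(1),\dots,h^{-1}(k)$ are convex.

This class includes halfspaces, multiclass linear classifiers, linear softmax classifiers that reject below a confidence threshold, and convex one-class detectors. The data never carry the label $0$. Without this restriction, singleton regions already make certification impossible (APU, Observation 21).

**Definition 2 (Tolerant certification, after APU).** A *certifier* receives an i.i.d. labeled sample from $P$ and may query $h$ at any points, adaptively and with randomization. For every $P$ and every $h\in\mathcal H_k$, with probability at least $1-\delta$ its output must lie in
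$$[\mathcal L^U_P(h)-\epsilon,\ \mathcal L^V_P(h)+\epsilon].$$
We let $q^*$ be the least worst-case number of queries of a certifier, with no limit on the sample size. The case $V=U$ is certification without tolerance.

Throughout, $0<\epsilon\le1/64$, $0<\delta\le1/3$, and
$$n=\left\lceil \frac{\ln(2/\delta)}{2\epsilon^2}\right\rceil .$$

### 2.1 Witnesses and shadows

**Definition 3 (Witness and shadow numbers).** The *witness number* $\mathrm{wit}(U,V)$ is the least number of vertices of a polytope $W$ with $U\subseteq W\subseteq V$. The *shadow number* is
$$\mathrm{sh}(U,V)=\sup_E\ \mathrm{wit}(\pi_EU,\pi_EV),$$
where $E$ ranges over hyperplanes through the origin and $\pi_E$ is orthogonal projection.

**Observation 4.** Suppose that, given any $n$ examples, a procedure uses at most $q$ queries and marks some of the examples. Suppose every marked example has $V$-loss $1$ and every unmarked example has $U$-loss $0$. Then $q^*\le q$. In particular, $q^*\le n\cdot\mathrm{wit}(U,V)$.

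*Proof.* The marked fraction lies between the two empirical losses. Two one-sided applications of Hoeffding's inequality show that it is a valid output. For the last claim, mark $(x,y)$ if some vertex of $x+W$ has a label other than $y$. ∎

## 3 Lower Bounds for Certification

**Definition 5 (Caps).** The *cap* in direction $u\neq0$ is
$$C(u)=\{v\in V:\langle u,v\rangle\ge\varphi_U(u)\}.$$
A finitely supported distribution $\mu$ on nonzero directions is *$p$-spread* if $\Pr_{u\sim\mu}[v\in C(u)]\le p$ for every $v\in V$.

Every cap meets $U$. Removing a cap from $x+V$ therefore destroys robustness at $x$, while a spread distribution makes the removal hard to notice. The next lemma concerns many such removals at once.

**Lemma 6 (Hidden bits).** There is an absolute constant $a>0$ with the following property. Let $1\le t\le\lceil an\rceil$, and let $\mu_1,\dots,\mu_t$ be finitely supported distributions. Location $j$ holds a bit $b_j$ and an element $u_j$ of the support of $\mu_j$. A *test* names a location $j$ and a set $T$ with $\mu_j(T)\le p$, and returns $\mathbb 1[b_j=1\text{ and }u_j\in T]$.

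Any algorithm that, on every input, estimates $\bar b=\frac1t\sum_jb_j$ within $\epsilon$ with probability $1-\delta$ needs $\Omega(t/p)$ tests.

*Proof Sketch.* On a random input, a smaller budget leaves a constant fraction of the bits independent and far from determined. Their sum fluctuates too much. Appendix A gives the full proof. ∎

**Theorem 7.** Let $\mu$ be $p$-spread.

1. We have $q^*=\Omega(\min\{k,n\}/p)$.
2. If $\mu$ is supported on a hyperplane through the origin, then $q^*=\Omega(n/p)$, even for $k=1$.

Both bounds hold when the certifier knows $P$.

*Proof.* In each part we fix $P$ and encode the input of Lemma 6 in a hypothesis. Both robust losses will equal $\bar b$, and each label query will be answerable with at most one test.

*Part 1.* Let $t=\min\{k,\lceil an\rceil\}$ and $\mu_j=\mu$. Choose $x_1,\dots,x_t$ so that the sets $x_j+V$ are disjoint, and let $P$ be uniform on the pairs $(x_j,j)$. The region with label $j$ is $x_j+V$ if $b_j=0$, and $x_j+(V\setminus C(u_j))$ if $b_j=1$. All other points are rejected.

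These regions are convex, and both losses at $(x_j,j)$ equal $b_j$. A query at $x_j+v$ with $v\in V$ is the test $(j,\{u:v\in C(u)\})$. Every other query returns $0$.

*Part 2.* Let $t=\lceil an\rceil$, and let $w$ be a unit normal of the hyperplane. Choose a unit vector $e\perp w$ that is not orthogonal to any direction in the support of $\mu$. Replacing $e$ by $-e$ if needed, at least half of the mass has $\langle u,e\rangle>0$. Condition on this event and rescale the directions so that $\langle u,e\rangle=1$. Positive scaling does not change caps, so the resulting distribution, still called $\mu$, is $2p$-spread.

Put $\Delta=(1+\max_u\|u\|)\operatorname{diam}V$, with the maximum over the support, and put $B=3\Delta$. For a large $R\ge 2Bt$, define
$$x_j=Rj\,w-Bj^2e,\qquad u^{(j)}=u+\frac{2Bj}{R}\,w\qquad(1\le j\le t).$$
The points lie on a long, flat parabola, and
$$\langle u^{(j)},x_i-x_j\rangle=-B(i-j)^2. \tag{1}$$

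Let $\mu_j$ be the law of $u^{(j)}$. We claim that every $\mu_j$ is $2p$-spread when $R$ is large enough. Being $2p$-spread means that every subset $T$ of the support with mass greater than $2p$ satisfies
$$\max_{v\in V}\ \min_{u\in T}\ \big(\langle u,v\rangle-\varphi_U(u)\big)<0 .$$
These finitely many strict inequalities survive a small change of the directions, which proves the claim.

Let $P$ be uniform on the pairs $(x_j,1)$. Given bits $b_j$ and directions $u_j$ in the support of $\mu_j$, define
$$K_0=\operatorname{conv}\{x_1,\dots,x_t\}+V,\qquad H_j=\{z:\langle u_j,z-x_j\rangle\ge\varphi_U(u_j)\}.$$
The hypothesis gives label $1$ to the convex set $K_0\setminus\bigcup_{j:b_j=1}H_j$ and rejects all other points.

Consider any representation $z=\sum_i\lambda_ix_i+v$ of a point of $K_0$, with convex weights $\lambda_i$ and $v\in V$. If $z\in H_j$, then (1) gives
$$\Delta\ \ge\ \langle u_j,v\rangle-\varphi_U(u_j)\ \ge\ B\sum_i\lambda_i(i-j)^2\ \ge\ B(1-\lambda_j)\ \ge\ 0.$$
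Consequently,
$$z\in H_j\quad\Longrightarrow\quad\lambda_j\ge 2/3\ \text{ and }\ v\in C(u_j). \tag{2}$$

Taking $\lambda_i=1$ in (2) shows that $H_j$ misses $x_i+V$ for $i\ne j$. On the other hand, $H_j$ meets $x_j+U$. Thus both losses at $(x_j,1)$ equal $b_j$.

A query outside $K_0$ returns $0$. For a query $z\in K_0$, fix a representation that does not depend on the hidden input. By (2), at most one index $j$ can affect the label of $z$, and $\Pr_{u_j\sim\mu_j}[z\in H_j]\le2p$. The query is therefore a single test with parameter $2p$, and Lemma 6 applies. ∎

## 4 Certification with Shared Queries

We treat each label $y$ separately. Let $A$ be the set of distinct sample points with that label. If $A+U$ lies in the decision region, this can be verified by examining only the extreme points of $A$, each in the directions in which it is extreme. The difficulty is that discarding a non-robust point exposes other points, possibly many times. We control this by processing the directions in a fixed order and never returning to one.

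For $x\in A$, let
$$N_A(x)=\{u:\langle u,x\rangle>\langle u,x'\rangle\text{ for all }x'\in A\setminus\{x\}\}.$$
These sets are convex and pairwise disjoint. Deleting other points of $A$ can only enlarge $N_A(x)$.

Fix open convex cones $\Gamma_1,\dots,\Gamma_M$ whose union is dense in $\mathbb R^d$. A *probe* for $\Gamma_l$ is a vector $v\in V$ with $\langle u,v\rangle\ge\varphi_U(u)$ for all $u\in\Gamma_l$. In each application below, every cone has a probe.

> **Sweep.** For rounds $l=1,\dots,M$, repeat the following while possible.
>
> 1. Choose $x\in A$, not yet examined in this round, with $N_A(x)\cap\Gamma_l\ne\emptyset$.
> 2. Query $h(x+v)$ for a probe $v$ of $\Gamma_l$. If the answer is $y$, then $x$ *passes*. Otherwise delete $x$ from $A$.
>
> At the end, mark all copies of the deleted examples.

The probe may depend on $x$. Answers are stored, so no query is repeated.

**Lemma 8.** Sweep satisfies the marking conditions of Observation 4.

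*Proof.* A deleted point has $V$-loss $1$ because probes lie in $V$.

Let $x$ survive, and let $Z$ be the set of queried points that received label $y$. Take $u\in\Gamma_l$ whose inner products with the distinct sample points are all different. At the end of round $l$, the maximizer $x'$ of $\langle u,\cdot\rangle$ over $A$ has passed that round, with some probe $v$. Hence
$$\varphi_Z(u)\ge\langle u,x'+v\rangle\ge\langle u,x\rangle+\varphi_U(u).$$
Such directions are dense, so the inequality holds for all $u$. It follows that $x+U\subseteq\operatorname{conv}Z\subseteq h^{-1}(y)$. ∎

Each point fails at most once, so it remains to count passes. Let $I_x$ be the set of rounds that $x$ passes. For $l\in I_x$, let $N_l(x)$ be the set $N_A(x)$ at the end of round $l$.

**Observation 9.**

1. If $l'\le l$ both belong to $I_x$, then $N_l(x)$ meets $\Gamma_{l'}$.
2. If $l\in I_x\cap I_{x'}$ with $x\ne x'$, then $N_l(x)$ and $N_l(x')$ are disjoint, and $\Gamma_l$ meets the hyperplane $(x-x')^\perp$.

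*Proof.* The first claim holds because $N_A(x)$ only grows. In the second, both points belong to $A$ at the end of round $l$, which gives disjointness. The function $\langle\cdot,x-x'\rangle$ takes both signs on the convex set $\Gamma_l$, so it vanishes somewhere on it. ∎

### 4.1 Euclidean perturbations

**Theorem 10.** Let $U$ and $V$ be the Euclidean balls of radius $1$ and $1+\gamma$ about the origin, with $0<\gamma\le1$. For every $k\ge1$,
$$q^*=\Theta_d\!\left(\min\{k,n\}\,\gamma^{-(d-1)/2}+n\,\gamma^{-(d-2)/2}\right).$$

*Proof.* *Lower bound.* If $\|u\|=1$ and $v\in C(u)$, then $\|v-u\|^2\le(1+\gamma)^2-1\le3\gamma$. Unit vectors at distance more than $2\sqrt{3\gamma}$ therefore have disjoint caps. The unit sphere of a $j$-dimensional subspace contains $\Omega_j(\gamma^{-(j-1)/2})$ vectors that are pairwise this far apart. The uniform distribution on them is $O_j(\gamma^{(j-1)/2})$-spread. Apply the two parts of Theorem 7 with $j=d$ and $j=d-1$.

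*Cones and probes.* Put $m=d-1$, $L=\lceil\sqrt{2m/\gamma}\rceil$ and $\rho=2/L$. Divide each facet of $[-1,1]^d$ into $L^m$ relatively open cubical cells of side $\rho$. Let $\Gamma_l$ be the cone over cell $l$, so that $M=2dL^m$. Process the cells of each facet in lexicographic order.

Let $c_l$ be the center of cell $l$. Every point of the cell is within $\sqrt m/L\le\sqrt{\gamma/2}$ of $c_l$, and $\|c_l\|\ge1$. Its angle $\theta$ with $c_l$ is therefore acute and satisfies $\sin^2\theta\le\gamma/2$. Since $(1+\gamma)^2(1-\gamma/2)\ge1$, the vector $(1+\gamma)c_l/\|c_l\|$ is a probe for $\Gamma_l$.

*Early passes.* Each cell lies on $m$ axis-parallel rows of cells in its facet. Call a pass $l\in I_x$ *early* if, on at least one of these rows, at most $4m$ cells of $I_x$ precede $l$. Call it *late* otherwise. There are $2dmL^{m-1}$ rows, so each point has at most $2dm(4m+1)L^{m-1}$ early passes.

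*Late passes.* We claim that each round has at most one late pass. Use the $m$ free coordinates of the affine hyperplane containing cell $l$. Define $z_l$ by subtracting $\rho(1,\dots,1)$ from the corner of the cell with the smallest coordinates. We show that a late pass of $x$ implies $z_l\in N_l(x)$. Since $z_l$ does not depend on $x$, the claim then follows from the disjointness in Observation 9.

By Observation 9, $N_l(x)$ contains a point $p_0$ of cell $l$. For each coordinate $i$, it also contains a point $p_i$ of a cell at least $4m+1$ steps earlier on the row in direction $i$. The $i$-th coordinate of $p_0-p_i$ is some $\lambda_i\ge4m\rho$, and its other coordinates have absolute value at most $\rho$.

The matrix with columns $(p_0-p_i)/\lambda_i$ thus has the form $\mathrm{Id}+F$, where $\|F\|_{\infty\to\infty}\le1/4$. The vector $b=p_0-z_l$ lies in $[\rho,2\rho]^m$. The solution of $(\mathrm{Id}+F)\alpha=b$ satisfies
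$$\|\alpha\|_\infty\le\tfrac83\rho,\qquad \alpha_i=b_i-(F\alpha)_i\ge\rho-\tfrac23\rho>0 .$$
Therefore
$$z_l=p_0+\sum_{i=1}^m\frac{\alpha_i}{\lambda_i}(p_i-p_0),\qquad \sum_{i=1}^m\frac{\alpha_i}{\lambda_i}\le\frac23 .$$
So $z_l$ is a convex combination of $p_0,\dots,p_m$ and lies in $N_l(x)$, as claimed.

*Total.* At most $\min\{k,n\}$ labels occur in the sample. Adding late passes, early passes and failures gives
$$q^*\le\min\{k,n\}\cdot2dL^{d-1}+n\big(2dm(4m+1)L^{d-2}+1\big).\qquad∎$$

For bounded $k$ and $n\le\gamma^{-1/2}$, the whole sample costs only a constant factor more than one point. For larger $n$, the saving over separate witness sets is of order exactly $\gamma^{-1/2}$. When $k\ge n$ there is no saving. In that regime, for $d=2$ and constant $\delta$, the rate $1/(\sqrt\gamma\,\epsilon^2)$ of APU is optimal for $\mathcal H_k$.

A certifier is *non-adaptive* if it chooses all its queries from the sample and its own randomness, as witness-set certifiers do.

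**Observation 11.** In the setting of Theorem 10, a non-adaptive certifier needs $\Omega_d(\gamma^{-(d-1)/2}/\epsilon)$ queries, even for $k=1$.

*Proof.* Let $\mu$ be $p$-spread with $p=O_d(\gamma^{(d-1)/2})$. Let $P$ be uniform on $t=\lfloor1/(4\epsilon)\rfloor$ examples $(x_j,1)$ with disjoint sets $x_j+V$. Draw an index $J$ uniformly and draw $u\sim\mu$.

The regions $x_J+V$ and $x_J+(V\setminus C(u))$ have losses $1-1/t$ and $1$, so their intervals of valid outputs are disjoint. A set of $q$ non-adaptive queries distinguishes them with probability at most $qp/t$. This probability must be at least $1-2\delta\ge1/3$. ∎

For example, take $d=2$, $k=1$, $\epsilon=\gamma^{1/4}$ and constant $\delta$. The adaptive complexity is $\Theta(\gamma^{-1/2})$, while the non-adaptive complexity is $\Omega(\gamma^{-3/4})$.

### 4.2 Polytopes without tolerance

If $U=V$ is a polytope, its witness number is its number of vertices. Its shadow number is the largest number of vertices of a projection onto a hyperplane.

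**Theorem 12.** Let $U=V$ be a polytope with $M$ vertices and shadow number $s$. Then
$$\Omega\big(sn+\min\{k,n\}M\big)\ \le\ q^*\ \le\ (s+1)n+\min\{k,n\}\binom{M}{s+1}.$$
In particular, for fixed $U$ and $k$ and all sufficiently small $\epsilon$, we have $q^*=\Theta(sn)$ with absolute constants.

*Proof.* For each vertex of $U$, choose a direction maximized only at that vertex. The resulting $M$ caps are disjoint. Next take a hyperplane $E$ attaining $s$. For each vertex of $\pi_EU$, choose a direction in $E$ maximized over $\pi_EU$ only at that vertex. These $s$ caps project to distinct points, so they are disjoint too. Theorem 7 gives the lower bound.

For the upper bound, let $\Gamma_l$ consist of the directions maximized only at the $l$-th vertex of $U$, and use that vertex as the probe. If $\Gamma_l$ meets a hyperplane $E$ through the origin, then this vertex is the unique preimage in $U$ of a vertex of $\pi_EU$. Hence $E$ meets at most $s$ of the cones.

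Observation 9 now gives $|I_x\cap I_{x'}|\le s$ for distinct points with the same label. So each set of $s+1$ rounds is contained in at most one $I_x$. For each label,
$$\sum_x\max\{|I_x|-s,0\}\le\sum_x\binom{|I_x|}{s+1}\le\binom M{s+1}.$$
Sum over the labels and add at most $n$ failures. ∎

The benefit of sharing depends strongly on the polytope.

- **No saving for $\ell_\infty$ or $\ell_1$.** The hyperplane $\sum_iu_i=0$ meets all but two open orthants, so the cube has $s\ge2^d-2$. For $d\ge3$, the same hyperplane meets the open normal cone of every vertex of the cross-polytope. Together with Observation 4, this gives $q^*=\Theta(2^dn)$ for $\ell_\infty$ and $q^*=\Theta(dn)$ for $\ell_1$, throughout the parameter range.
- **An exponential saving in $\mathbb R^3$.** The solution of Moser's shadow problem provides polytopes in $\mathbb R^3$ with $M$ vertices, all of whose shadows have $O(\log M/\log\log M)$ vertices (Chazelle, Edelsbrunner and Guibas, 1989; Lagarias, Luo and Padrol, 2018). For these polytopes one point costs $\Omega(M)$ queries. A sufficiently large sample costs $O(\log M/\log\log M)$ per point.

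### 4.3 Arbitrary norms

**Theorem 13.** Let $V=(1+\gamma)U$ and write $s(\gamma)=\mathrm{sh}(U,(1+\gamma)U)$. For every $0<\gamma'<\gamma$,
$$\Omega\!\left(\frac{s(\gamma)}{d\log(2s(\gamma))}\,n\right)\ \le\ q^*\ \le\ d\,s(\gamma')\,n+O_{U,\gamma,\gamma'}(k).$$

The function $s$ is non-increasing and integer-valued. For all but countably many $\gamma$, one can therefore choose $\gamma'$ with $s(\gamma')=s(\gamma)$.

*Proof Sketch.* Duality and the $\epsilon$-net theorem turn a shadow with a large witness number into a spread distribution. For the upper bound, run Sweep with very narrow cones. All but boundedly many points are examined only in directions close to a hyperplane, and they can take their probes from witness sets of shadows. Appendix B gives the full proof. ∎

## 5 Conclusion

For classifiers with a fixed number of convex decision regions, certifying one point is governed by the perturbation set, while the cost per point of a large sample is governed by its shadows. For Euclidean balls this determines the query complexity in every fixed dimension.

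The lower bounds concern convex regions in general and do not apply to halfspaces alone. They also use distributions whose diameter grows with $n$, as the distribution-free model permits. The optimal dependence on a prescribed diameter remains open. So does the exact complexity for general polytopes at intermediate values of $n$.

## A Proof of Lemma 6

We use the standard reverse Chernoff bound. There are absolute constants $c_0,C_0>0$ such that a sum $S_r$ of $r\ge1$ independent uniform signs satisfies
$$\Pr[|S_r|>\alpha r]\ge c_0e^{-C_0\alpha^2r}\qquad(0\le\alpha\le1/2). \tag{3}$$

Draw the $b_j$ uniformly and draw $u_j\sim\mu_j$, all independently. Consider an algorithm that makes at most $t/(8p)$ tests, and fix its internal randomness.

Call a location *quiet* if it receives at most $1/(2p)$ tests and all of them return $0$. At most $t/4$ locations receive more than $1/(2p)$ tests. With probability at least $1/2$, at least half of the bits are zero. Hence, with probability at least $1/2$, the number $N$ of quiet locations is at least $t/4$.

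Condition on a transcript with $N\ge t/4$. The event of seeing this transcript is a product of events on the individual pairs $(b_j,u_j)$, so these pairs remain independent. At a quiet location, the answers have probability $1$ if $b_j=0$. By a union bound, they have probability at least $1/2$ if $b_j=1$. The posterior probability of $b_j=1$ therefore lies in $[1/3,1/2]$.

Condition also on the bits at the other locations, and let $X$ be the sum of the quiet bits. The estimate is accurate only if $X$ lies in a fixed interval of length $2\epsilon t\le8\epsilon N$. Let $X'$ be the corresponding sum for an independent copy of the quiet bits. The conditional failure probability is at least
$$\tfrac12\Pr[|X-X'|>8\epsilon N].$$

Each quiet bit differs from its copy with probability at least $4/9$. The number $r\le N$ of differences thus has mean at least $4N/9$, so $r\ge N/4$ with probability at least $7/27$. Given which bits differ, $X-X'$ is a sum of $r$ independent uniform signs. When $r\ge N/4$, we have $8\epsilon N\le32\epsilon r$. Applying (3) with $\alpha=32\epsilon\le1/2$ shows that the overall failure probability is at least
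$$c_1e^{-C_1\epsilon^2t} \tag{4}$$
for absolute constants $c_1,C_1>0$. Averaging over the internal randomness extends (4) to randomized algorithms.

Now take an algorithm as in the lemma, and put $\delta'=\min\{\delta,\ c_1^2/2,\ e^{-2C_1}\}$. The median of an absolute constant number of runs fails with probability at most $\delta'$ on every input. The integer
$$t^*=\left\lfloor\frac{\ln(1/\delta')}{2C_1\epsilon^2}\right\rfloor$$
is positive, and is at least $\lceil an\rceil$ for a small absolute constant $a$. For $t\le t^*$, the quantity (4) is at least $c_1\sqrt{\delta'}>\delta'$. The repeated algorithm must therefore use more than $t/(8p)$ tests, so the original algorithm uses $\Omega(t/p)$. ∎

## B Proof of Theorem 13

Let $E$ be a hyperplane through the origin. A finite set $W\subseteq V$ satisfies $\pi_EU\subseteq\operatorname{conv}\pi_EW$ exactly when $\varphi_W\ge\varphi_U$ on $E$. Equivalently, $W$ meets every cap $C(u)$ with $u\in E\setminus\{0\}$. Thus $\mathrm{wit}(\pi_EU,\pi_EV)$ is the least number of points that meet all these caps.

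### B.1 Lower bound

Let $E$ attain $s=s(\gamma)$. The caps are closed and $V$ is compact, so some finite subfamily of these caps already needs $s$ points. Let $p$ be the least value for which there is a $p$-spread distribution on the directions of this subfamily.

The points of $V$ have finitely many patterns of membership in these caps. By the minimax theorem, $p$ is also the largest mass that a finitely supported distribution on $V$ can give to every cap simultaneously. The uniform distribution on $s$ points meeting all the caps shows that $p\ge1/s$.

The $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) states that, in a set system of VC-dimension $D$ with a probability measure, all sets of mass at least $p$ can be met by $O((D/p)\log(2/p))$ points. Caps are intersections of $V$ with halfspaces, so $D\le d+1$. Therefore
$$s=O\big((d/p)\log(2/p)\big)=O\big((d/p)\log(2s)\big).$$
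Part 2 of Theorem 7 gives the stated bound.

### B.2 Upper bound

Put $s'=s(\gamma')$ and $\lambda=(1+\gamma)/(1+\gamma')>1$. For each hyperplane $E$ through the origin, scale by $\lambda$ a set of at most $s'$ points of $(1+\gamma')U$ that witnesses the shadow on $E$. This gives $W_E\subseteq V$ with $|W_E|\le s'$ and $\varphi_{W_E}\ge\lambda\varphi_U$ on $E$.

**Cones.** Suppose $U$ contains the centered ball of radius $r$, and $V$ lies in the centered ball of radius $R$. Choose $0<\eta<1$ with $4R\eta\le(\lambda-1)r(1-\eta)$, and put $\rho=(\eta/\sqrt d)^d$. Cover the unit sphere by open balls of radius $\rho$ with unit centers $c_1,\dots,c_M$. Let $\Gamma_l$ be the cone over the $l$-th ball. The number $M$ depends only on $U,\gamma,\gamma'$.

If $\operatorname{dist}(c_l,E)\le\eta$, then $W_E$ contains a probe for $\Gamma_l$. To see this, put $c=\pi_Ec_l$ and choose $v\in W_E$ with $\langle c,v\rangle\ge\lambda\varphi_U(c)$. Every $u$ in the $l$-th ball is within $2\eta$ of $c$. The function $u\mapsto\langle u,v\rangle-\varphi_U(u)$ is $2R$-Lipschitz, so
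$$\langle u,v\rangle-\varphi_U(u)\ge(\lambda-1)r(1-\eta)-4R\eta\ge0 .$$
Taking $E$ through $c_l$ shows in particular that every cone has a probe.

**Choice of probes.** Each sample point $x$ keeps a subspace $F_x$, initially $\{0\}$. Just before $x$ is examined in round $l$, replace $F_x$ by $\operatorname{span}(F_x,c_l)$ if $\operatorname{dist}(c_l,F_x)>\eta$.

If $F_x\ne\mathbb R^d$, take the probe from $W_E$, where $E\supseteq F_x$ is a hyperplane that stays fixed until $F_x$ changes. If $F_x=\mathbb R^d$, take any probe.

**Counting.** Call $x$ *exceptional* if it passes a round with $F_x=\mathbb R^d$. A non-exceptional point uses at most $d-1$ sets $W_E$ in the rounds that it passes. It therefore costs at most $(d-1)s'+1\le ds'$ distinct queries.

An exceptional point passes $d$ rounds whose centers each have distance more than $\eta$ from the span of the earlier ones. The matrix $G$ with these centers as rows satisfies $|\det G|>\eta^d$.

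Suppose a second point with the same label passes all these $d$ rounds. By Observation 9, there is a unit vector $w$ such that $w^\perp$ meets all $d$ cones. Then $\|Gw\|\le\rho\sqrt d$. Every singular value of $G$ is at most $\sqrt d$, so $|\det G|\le\rho\,d^{d/2}=\eta^d$, a contradiction.

Each label thus has at most $M^d$ exceptional points, and each of them costs at most $M$ queries. By Lemma 8 and Observation 4,
$$q^*\le d\,s'\,n+kM^{d+1}.\qquad∎$$
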